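\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rbc}{\mathtt{rbc}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bk}{\bm{k}}
\newcommand{\br}{\bm{r}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bJ}{\bm{J}}
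\newcommand{\bU}{\bm{U}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bL}{\bm{\Lambda}}

\title{A Short Proof of the Uniform Edgeworth Expansion\\ for Local Polynomial $t$ Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calonico, Cattaneo and Farrell gave an Edgeworth expansion for Studentized local polynomial estimators that is uniform in the data generating process. This paper proves it by a short argument with one scalar characteristic function. We linearize the standard error at the threshold and delete a small block of observations from the quadratic remainder. The block then supplies all the smoothing that is needed. No multivariate Edgeworth theorem or joint Cram\'er condition is used. Conventional and bias corrected statistics, all derivatives, boundary points and the uniform kernel are treated together, under weaker assumptions. The proof also corrects two of the published coefficients and one published claim about the variance term.
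\end{abstract}

%=====================================================================
\section{Introduction}

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent draws from a distribution $F$ under which
\begin{equation}\label{eq:model}
Y=\mu(X)+\e,\qquad \E[\e|X]=0,\qquad \E[\e^2|X]=v(X).
\end{equation}
The target is the derivative $\mu^{(\nu)}=\mu^{(\nu)}(\x)$, $\nu\ge0$, at an interior or boundary point $\x$. Inference rests on
\begin{equation}\label{eq:T}
T=\frac{\hat\theta-\mu^{(\nu)}}{\hat\vartheta},
\end{equation}
where $\hat\theta$ is a local polynomial estimator, possibly bias corrected as in \cite{CCT14,CCF18}, and $\hat\vartheta$ is a fixed-$n$ standard error. The main theorem of Calonico, Cattaneo and Farrell \cite[Theorem 1]{CCF} provides a six-term correction $E_{T,F}$ to the normal distribution function $\Phi$, and a rate $r_{T,F}$, such that
\begin{equation}\label{eq:goal}
\lim_{n\to\infty}\ \sup_{F\in\F}\ r_{T,F}^{-1}\ \sup_{z\in\R}\big|\P_F[T<z]-\Phi(z)-E_{T,F}(z)\big|=0
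\end{equation}
for a nonparametric class $\F$. Their coverage error rates and bandwidth selectors are derived from \eqref{eq:goal}.

The only earlier proof of \eqref{eq:goal} that we know is in the supplement to \cite{CCF}. It builds on the pointwise results of \cite{Hall91,ChenQin,CCF18}. It approximates $T$ by a smooth function of a long vector of kernel averages, bounds the remainders one at a time, and seeks a Cram\'er condition for the whole vector. It then invokes Skovgaard's multivariate expansion and transformation theorems \cite{Sk81,Sk86} and obtains uniformity through subsequences. Ten lemmas are stated along the way, and the bias corrected case is sketched separately.

The proof given here is simpler in three respects: (i) it inverts a single scalar characteristic function, quoting only the Esseen and Fuk--Nagaev inequalities; (ii) one argument, with two elementary lemmas, covers every statistic and kernel; and (iii) each bound is uniform in $F$ as it stands.

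The idea is as follows. Let $N=nh$ be the effective sample size. Given the covariates, the event $\{T<z\}$ says that a sum of independent terms, which depend on $z$, plus a quadratic term of order $N^{-1}$ is negative, up to a negligible error. Now delete $N^{1-4\eta}$ observations from the quadratic term only, for a small $\eta>0$. This changes it by about $N^{-1-2\eta}$, which is again negligible. The deleted observations now enter only through an independent sum, so the characteristic function is tiny for all $|t|\ge N^{3\eta}$. On the short remaining range, Taylor's formula suffices.

Only the errors are used for smoothing, so the shape of the kernel is immaterial. This matters for the uniform kernel. The vector in \cite[Lemma S.9]{CCF} has the coordinate $K((X_i-\x)/h)$, which then takes only two values, and the joint Cram\'er condition asserted in that lemma fails. Our argument shows that the expansion holds nonetheless.

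One qualification is necessary. With the formulas printed in \cite{CCF}, statement \eqref{eq:goal} is false: two of the six coefficients are incorrect, and the variance mismatch of the bias corrected statistic cannot always be set to zero. We prove \eqref{eq:goal} with the same six-term form, parities and rate, and with these quantities corrected. Sections \ref{sec:coef} and \ref{sec:var} show that the corrections are unavoidable.

The ingredients have a history. Conditioning on a discrete component is used by Jensen \cite{Jensen} and Bai and Rao \cite{BaiRao}. Fixed-design expansions in nonparametric regression appear in \cite{Hall92reg,Neumann}, and expansions uniform in the distribution in \cite{HallJing,Song}. Linearizing a standard error at the threshold is a standard device for self-normalized sums \cite{JSW}. Splitting a block off a quadratic term comes from the literature on $U$-statistics \cite{CallaertJanssen,BGZ}. The closest recent work is by Gafarov and Ura \cite{GU}, who condition on the regressors in a linear model. Their variance identity is \eqref{eq:var} below without misfit, and their second Edgeworth polynomial agrees with our closed form. Their sufficient condition for validity requires moments of all orders and a nondegenerate augmented score vector. Our contribution is to combine these devices so that no joint condition is needed, and to average over the random design.

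Section \ref{sec:setup} defines the statistics, Section \ref{sec:main} states the results, and Section \ref{sec:concl} concludes. The appendix lists the coefficients. All proofs are in the supplement that follows it.

%=====================================================================
\section{Assumptions and Estimators}\label{sec:setup}

Limits are taken as $n\to\infty$, and every order symbol is uniform over $F\in\F$.

\begin{assumption}\label{as:F}
$\F$ is any set of distributions obeying \eqref{eq:model} with the following property. There are an integer $S\ge\nu$, constants $s\in(0,1]$ and $0<c<C$, and a neighborhood $I$ of $\x$ in the support of $X$ (a bounded interval, with endpoint $\x$ in the boundary case), all common to $\F$, such that for $x,x'\in I$:
\begin{enumerate}
\item[(a)] the density of $(Y,X)$ is at most $C$, the density $f(x)$ of $X$ and the variance $v(x)$ lie in $[c,C]$, and $\E[|Y|^{8+c}|X=x]\le C$;
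\item[(b)] $\mu$ has $S$ derivatives and $|\mu^{(S)}(x)-\mu^{(S)}(x')|\le C|x-x'|^s$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:K}
The kernel $K\ge0$ is bounded, positive on $(-1,1)$ and zero outside $[-1,1]$. The polynomial order is $p\ge\nu$. The main bandwidth $h$ and the bias bandwidth $b$ tend to zero, and $\rho=h/b=O(1)$. If $b$ is not used, we set $b=h$.
\end{assumption}

These conditions are implied by those of \cite{CCF}. We have dropped continuity of the densities and of $v$, the lower bound on the joint density, symmetry of $K$, and the linear independence condition on $K$.

Put $N=nh$. For a function $g$ of the covariate, write
\[
\av{g}_n=\frac1N\sum_{i=1}^n g(X_i),\qquad \av{g}=\frac1h\E[g(X)].
\]
If a quantity is defined through averages $\av{\cdot}$, a hat on it means that every such average is replaced by $\av{\cdot}_n$. Let $u=(x-\x)/h$, and define
\[
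\br=(1,u,\dots,u^p)',\quad \bk=K(u)\br,\qquad
\bar\br=(1,\rho u,\dots,(\rho u)^{p+1})',\quad \bar\bk=\rho K(\rho u)\bar\br .
\]
With $\bG=\av{\bk\br'}$, $\bar\bG=\av{\bar\bk\bar\br'}$, $\bL=\av{\bk u^{p+1}}$ and unit vectors $\be_0,\be_1,\dots$, the conventional and bias corrected weights are
\[
\ell_p=\nu!\,\be_\nu'\bG^{-1}\bk,\qquad
\ell_\rbc=\nu!\,\be_\nu'\bG^{-1}\big(\bk-\rho^{p+1}\bL\be_{p+1}'\bar\bG^{-1}\bar\bk\big).
\]
To form $T$, choose a centering weight $\ell\in\{\ell_p,\ell_\rbc\}$. Separately, choose a triple $(d,\ba,\bg)$ equal to either $(\ell_p,\br,\bG^{-1}\bk)$ or $(\ell_\rbc,\bar\br,\bar\bG^{-1}\bar\bk)$. With a subscript $i$ denoting evaluation at $X_i$, set
\[
\hat\theta=\frac1{Nh^{\nu}}\sum_i\hat\ell_iY_i,\qquad
\hat\vartheta^2=\frac1{N^2h^{2\nu}}\sum_i\hat d_i^2\hat\e_i^2,\qquad
\hat\e_i=Y_i-\ba_i'\frac1N\sum_j\hat\bg_jY_j .
\]
These are the two centerings and the two standard errors of \cite[Section 2]{CCF}, and all four pairings are allowed. The pairings with $d=\ell$ are denoted $T_p$ and $T_\rbc$. If a matrix is singular or $\hat\vartheta=0$, then $T$ may be given any value.

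%=====================================================================
\section{Uniform Edgeworth and Coverage Error Expansions}\label{sec:main}

The expansion involves a bias and a variance mismatch. Let $\bar p=p$ if $\ell=\ell_p$ and $\bar p=p+1$ if $\ell=\ell_\rbc$. Let $R$ be $\mu$ minus its Taylor polynomial at $\x$ of degree $\min\{\bar p,S\}$. The scaled bias of \cite{CCF} and its sample version are
\[
\Psi=\sqrt N\av{\ell R},\qquad \hat B=\sqrt N\av{\hat\ell R}_n .
\]
Let $B_1$ be the linear term in the Taylor expansion of $\hat B$ in its sample averages around their means. Let $m=\mu-\ba'\av{\bg\mu}$ be the population misfit of the regression that produces the residuals. Define
\begin{equation}\label{eq:lambda}
\sigma_0^2=\av{\ell^2v},\qquad \sigma^2=\sigma_0^2+\V[B_1],\qquad
\tau^2=\av{d^2(v+m^2)},\qquad \lambda=\frac{\sigma^2}{\tau^2}-1 .
\end{equation}
Thus $\lambda$ compares the variance of the linearized numerator with the population version of the squared standard error, which is the meaning it is given in \cite{CCF}. The terms and the rate are
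\begin{gather*}
E_{T,F}=N^{-1/2}\omega_1+\Psi\omega_2+\lambda\omega_3+N^{-1}\omega_4+\Psi^2\omega_5+N^{-1/2}\Psi\omega_6,\\
r_{T,F}=\max\{N^{-1},\ \Psi^2,\ N^{-1/2}|\Psi|,\ |\lambda|\}.
\end{gather*}
The nonrandom functions $\omega_k=\omega_{k,T,F}$ are constructed in \eqref{eq:omega}. Finally, let $\Delta$ be the supremum of $|R(x)|$ over $x\in I$ with $|x-\x|\le\max\{h,b\}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:F} and \ref{as:K} hold, let $T$ be any of the four statistics, and suppose that $nh\to\infty$, $\Psi=o(1)$ and $\lambda=o(1)$.
\begin{enumerate}
\item[(a)] Each $\omega_k$ is the normal density $\phi$ times a polynomial with uniformly bounded degree and coefficients. The functions $\omega_1,\omega_2$ are even and the others are odd. There are constants $\eta>0$ and $C_0$ such that, for all large $n$ and all $F\in\F$,
\[
\sup_{z\in\R}\big|\P_F[T<z]-\Phi(z)-E_{T,F}(z)\big|\le C_0\big(N^{-\eta}+|\Psi|+|\lambda|\big)\,r_{T,F}.
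\]
In particular, \eqref{eq:goal} holds.
\item[(b)] For $T_p$ we have $\lambda=0$, and for $T_\rbc$ we have $\lambda=O(\Delta^2)$. For both, $\sup_z|\omega_k-\omega_k^\circ|=O(\Delta)$, where the $\omega_k^\circ$ are the closed forms in the appendix. Hence, if $\sqrt N\Delta=o(1)$, then \eqref{eq:goal} holds with $\omega_k^\circ$ in place of $\omega_k$ and with $\lambda$ set to zero in both $E_{T,F}$ and $r_{T,F}$.
\end{enumerate}
\end{theorem}

The logarithmic factors in the conditions of \cite[Theorem 1]{CCF} are not needed. Because $\Phi+E_{T,F}$ is continuous, the same bound holds for $\P_F[T\le z]$, and taking a difference gives the coverage error.

\begin{corollary}
Under the conditions of Theorem \ref{thm:main}, if $\Phi(z_u)-\Phi(z_l)=1-\alpha$, then
\[
\P_F\big[\hat\theta-z_u\hat\vartheta\le\mu^{(\nu)}\le\hat\theta-z_l\hat\vartheta\big]
=1-\alpha+E_{T,F}(z_u)-E_{T,F}(z_l)+o(r_{T,F}).
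\]
The terms in $\omega_1$ and $\omega_2$ cancel when $z_l=-z_u$.
\end{corollary}

\subsection{Coefficient Details}\label{sec:coef}

Our $\omega_2^\circ,\omega_3^\circ,\omega_5^\circ,\omega_6^\circ$ have the forms listed in the appendix of \cite{CCF}. The other two differ. The listed $\omega_1$ has $2z^2-1$ where we obtain $2z^2+1$. The listed $\omega_4$ has no term of degree five, and it changes when $Y$ is rescaled although $T$ does not.

A classical case decides between the two versions. Take $p=\nu=0$, the uniform kernel, constant $\mu$, and skewed errors independent of $X$. Then $T_p$ is Student's statistic for the observations in the window. Its well-known expansion \cite[Section 2.6]{HallBook} contains $2z^2+1$ and a term of degree five, and our formulas reduce to it. The parities of the terms are unaffected by the correction, but bandwidth constants computed from $\omega_4$ are affected.

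\subsection{Variance Details}\label{sec:var}

In \cite{CCF}, $\lambda$ is taken to be zero for $T_\rbc$ as well as for $T_p$. The proof there treats $R$ as $O(\Psi/\sqrt N)$, which implies the condition $\sqrt N\Delta=o(1)$ of Theorem \ref{thm:main}(b). When $h$ and $b$ are comparable, that condition is automatic for the class used in \cite{CCF}. Call $\F$ \emph{full} if it consists of all distributions that satisfy Assumption \ref{as:F}, or Assumption 1 of \cite{CCF}, with given constants, and some member $F_0$ with continuous $f$ satisfies each bound with a strictly better constant. The second requirement only excludes degenerate choices of the constants.

\begin{proposition}\label{prop:full}
Let $\F$ be full and let Assumption \ref{as:K} hold. For $T_p$, and for $T_\rbc$ with $\rho$ bounded away from zero, $\Psi=o(1)$ implies $\sqrt N\Delta=o(1)$.
\end{proposition}

If $\rho\to0$, then $\lambda$ cannot always be dropped. Take $T_\rbc$ with $p=\nu=0$, $S\ge2$, $\x=0$, the uniform kernel, $h=n^{-1/2}$ and $b=1/\log n$. Then $\Psi=O(\sqrt N hb)=O(n^{-1/4})$ uniformly, so the hypotheses of \cite{CCF} hold. Their expansion with $\lambda=0$ would make $\P_F[T<z]-\Phi(z)$ of order $n^{-1/4}$ at most. Now let $X$ be uniform on $[-1,1]$, $\mu(x)=x^2$ and $v=1$. Here $\bL=0$, $\ell=\mathbf 1\{|x|\le h\}$, $m=x^2-b^2/3$ and $\V[B_1]=O(h^2b^2)$. Therefore $\lambda\sim-b^4/9$, and by Theorem \ref{thm:main}(a) the error at any $z\ne0$ has exact order $(\log n)^{-4}$.

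%=====================================================================
\section{Conclusion}\label{sec:concl}

Once the standard error is linearized at the threshold, the conditional nonlinearity of a local polynomial $t$ statistic is only of order $(nh)^{-1}$. That is small enough for a block of observations to be removed from it at no cost. A bounded error density then yields a uniform Edgeworth expansion for every admissible kernel, derivative and evaluation point. We have not treated the nearest-neighbor and asymptotic plug-in standard errors that \cite{CCF} discusses informally.

%=====================================================================
\section*{Appendix: Closed Forms of the Expansion Terms}

For $T_p$ and $T_\rbc$, let $l=\ell/\sigma_0$, $M_j=h^{-1}\E[l(X)^j\e^j]$, $\bm A=\av{l^2\ba\ba'}$, $\bm j=\av{lv\bg}$, and
\[
Q_0=\av{v\,\bg'\bm A\bg}-2\av{vl^2\ba'\bg},\qquad
Q_2=\bm j'\bm A\bm j-2\av{vl^3\ba}'\bm j .
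\]
Then
\begin{gather*}
\omega_1^\circ=\phi(z)M_3\frac{2z^2+1}{6},\qquad
\omega_2^\circ=-\frac{\phi(z)}{\sigma_0},\qquad
\omega_3^\circ=-\frac{z\phi(z)}2,\\
\omega_4^\circ=z\phi(z)\Big\{M_4\frac{z^2-3}{12}-M_3^2\frac{z^4+2z^2-3}{18}+\frac{Q_0+Q_2(z^2-1)}2\Big\},\\
\omega_5^\circ=-\frac{z\phi(z)}{2\sigma_0^2},\qquad
\omega_6^\circ=\phi(z)M_3\frac{z^3}{3\sigma_0}.
\end{gather*}
For Student's statistic, $Q_0=Q_2=-1$. The correction in $\ell_\rbc$ carries $\rho^{p+2}$ in total. This agrees with Section 4.2 of \cite{CCF}, whereas the appendix there has $\rho^{p+1}$.

%=====================================================================
\bigskip
\begin{center}{\Large\bf Supplement: Proofs}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}

\section{Setup}

Put $\delta=N^{-1/2}$ and $\gamma=\min\{c/2,1\}$, with $c$ from Assumption \ref{as:F}. From now on $c$ and $C$ are generic positive constants that do not depend on $n$, $F$ or $z$, and $n$ is large. We quote two classical inequalities.

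\medskip\noindent
\emph{Fuk--Nagaev} \cite[Corollary 1.8]{Nagaev}. For independent centered real $\xi_i$, $k\ge2$ and $x>0$,
\[
\P\Big[\Big|\sum\xi_i\Big|>x\Big]\le C_kx^{-k}\sum\E|\xi_i|^k+2\exp\Big(-c_kx^2\Big/\sum\E\xi_i^2\Big).
\]
\emph{Esseen} \cite[Chapter V, Theorem 2]{Petrov}. Let $W$ be a random variable. Let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$, $G(\infty)=1$ and transform $\tilde G(t)=\int e^{\ii tw}dG(w)$. There is an absolute constant $C$ such that, for every $t_0>0$,
\[
\sup_w|\P[W\le w]-G(w)|\le C\int_{-t_0}^{t_0}\frac{|\E e^{\ii tW}-\tilde G(t)|}{|t|}\,dt+\frac{C}{t_0}\sup_w|G'(w)| .
\]

Call a sum $\sum\bU_i$ of independent centered vectors of fixed dimension \emph{regular of order $k$} if
\[
\sum\E|\bU_i|^j\le C\delta^{j-2}\qquad\text{for all real }j\in[2,k].
\]
Its covariance matrix may be singular.

\paragraph{Population quantities.}
By Assumption \ref{as:F}, $\mu$ is bounded on $I$, and hence so is its Taylor polynomial of degree $S$. That polynomial therefore has bounded coefficients, and
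\begin{equation}\label{eq:R}
|R(x)|\le C|x-\x|^{\min\{\bar p+1,\,S+s\}}\qquad(x\in I).
\end{equation}
We have $\bG^{-1}\av{\bk u^j}=\be_j$ for $j\le p$. Also, $\rho^{p+1}\be_{p+1}'\bar\bG^{-1}\av{\bar\bk u^j}$ equals $0$ for $j\le p$ and $1$ for $j=p+1$. The same holds for sample averages. So, for every polynomial $P$ of degree at most $\bar p$,
\begin{equation}\label{eq:reproduce}
\av{\ell P(u)}=\av{\hat\ell P(u)}_n=P^{(\nu)}(0).
\end{equation}
Let $\cK=\mathbf 1\{|u|\le1\}+\rho\mathbf 1\{|\rho u|\le1\}$, so that $\cK\le C$ and $\av{\cK}\le C$. A change of variables and $f\ge c$ show that $\bG$ and $\bar\bG$ have eigenvalues at least $c$. Hence $\ell$, $d$ and $\bg$ are bounded by $C\cK$, while $\ba$ and $m$ are bounded on the support of $d$.

Next, $\sigma_0$ and $\tau$ are at least $c$. Indeed, $\av{\ell u^\nu}=\nu!$ and Cauchy--Schwarz give $\av{\ell_p^2}\ge c$. They also give $\av{\ell_\rbc^2}\ge c$ when $\rho$ exceeds a fixed constant. For smaller $\rho$, use $|\ell_\rbc-\ell_p|\le C\rho\cK$.

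\paragraph{The design.}
The conditional moments used below are built from finitely many averages $\av{g}_n$, by sums, products, and inversion of the two Gram matrices and of $\hat\sigma_0$ and $\hat\tau$. Each such $g$ is nonrandom with $|g|\le C\cK$: it is a product of kernel weights, powers of $u$ or $\rho u$, the functions $\mu$ or $R$, and conditional moments of $\e$ of order at most four. Stack these functions and $\cK$ in a vector $\bD$, and put
\[
\bZ=\sqrt N\big(\av{\bD}_n-\av{\bD}\big),\qquad \cG=\{|\bZ|\le\log N\}.
\]
Since $\E|\bD(X)|^j\le C_jh$, the sum $\bZ$ is regular of every order. Fuk--Nagaev gives $\P[\cG^c]=O(N^{-k})$ for every $k$. By the lower bounds above, on $\cG$ each quantity so built is a function of $\delta\bZ$ with bounded derivatives of all orders. We call it a \emph{smooth coefficient}.

\section{Proof of Theorem \ref{thm:main}(a)}

Step (I) replaces $\{T<z\}$ by an event $\{W<0\}$. Step (II) computes the characteristic function of $W$, and Step (III) inverts it. The two lemmas are proved in Section \ref{sec:lemmas}. Until Step (III), assume $|z|\le\log N$. The constant $\eta>0$ is a sufficiently small multiple of $\gamma$. We write $\P_X$ and $\E_X$ for probability and expectation given a design in $\cG$. Under $\P_X$, the errors with $\cK_i>0$ are independent and centered, and have bounded densities and bounded moments of order $8+2\gamma$.

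\subsection{Step (I): Deleting a Block}

Define
\[
L=\frac{\delta}{\hat\sigma_0}\sum\hat\ell_i\e_i,\qquad
\bJ=\delta\sum\hat\bg_i\e_i,\qquad
\bJ_1=\delta\sum\hat d_i^2\ba_i\e_i .
\]
Then $\E_XL^2=1$, and \eqref{eq:reproduce} gives $\sqrt Nh^\nu(\hat\theta-\mu^{(\nu)})=\hat\sigma_0L+\hat B$. Squaring $\hat\e_i=\e_i+\hat m_i-\delta\ba_i'\bJ$ gives the identity
\begin{equation}\label{eq:var}
Nh^{2\nu}\hat\vartheta^2=\hat\tau^2(1+\delta V+\delta^2Q),
\end{equation}
where
\[
\hat\tau^2V=\delta\sum\hat d_i^2(\e_i^2-v_i+2\hat m_i\e_i)-2\av{\hat d^2\hat m\ba}_n'\bJ,\qquad
\hat\tau^2Q=\bJ'\av{\hat d^2\ba\ba'}_n\bJ-2\bJ'\bJ_1 .
\]
Write $\bU=(L,V,\bJ,\bJ_1)=\sum\bU_i$. Each entry of $\bU_i$ is a linear combination of $\e_i$ and $\e_i^2-v_i$ with coefficients at most $C\delta\cK_i$, and $\sum\cK_i\le CN$. So $\bU$ is regular of order $4+\gamma$ under $\P_X$.

Put $y=z\hat\tau/\hat\sigma_0$ and $\xi=y-\hat B/\hat\sigma_0$. When $\hat\vartheta>0$, we have $T<z$ if and only if
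\[
W_0:=L-\xi-y\big(\sqrt{1+\delta V+\delta^2Q}-1\big)<0 .
\]
If $|\bU|\le\log N$, the expression in parentheses equals $\delta V/2+\delta^2q(\bU)+O(\delta^3\log^4N)$. Here $q(\bU)=Q/2-V^2/8$ is a quadratic form with bounded coefficients.

We now choose the block. We have $\av{\hat\ell^2v}_n\ge c$ and $\av{|\hat\ell|v}_n\le C$. So, for a small constant $c_0$, the indices with $|\hat\ell_i|<c_0$ carry at most half of $\av{\hat\ell^2v}_n$. Since $\hat\ell$ is bounded, at least $cN$ indices have $|\hat\ell_i|\ge c_0$. Let $\cA$ consist of the first $\lceil N^{1-4\eta}\rceil$ of them, and set
\begin{equation}\label{eq:W}
\bU^*=\sum_{i\notin\cA}\bU_i,\qquad
W=L-\xi-\tfrac12\delta yV-\delta^2y\,q(\bU^*).
\end{equation}
We have $\E_X|\bU-\bU^*|^2\le CN^{-4\eta}$. Fuk--Nagaev with $k=4+\gamma\le5$, applied to each coordinate, gives
\[
\P_X\big[\,|\bU|>\log N\ \text{ or }\ |\bU-\bU^*|>N^{-2\eta}\log N\,\big]\le CN^{-1-\gamma/2+10\eta}\le CN^{-1-\eta}.
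\]
Off this event, $\hat\vartheta>0$ and $|W-W_0|\le C(N^{-3/2}+N^{-1-2\eta})\log^5N<N^{-1-\eta}$. Therefore
\begin{equation}\label{eq:sandwich}
\P[W\le-N^{-1-\eta}\mid\cG]-CN^{-1-\eta}\le\P[T<z]\le\P[W\le N^{-1-\eta}\mid\cG]+CN^{-1-\eta}.
\end{equation}

\subsection{Step (II): The Characteristic Function}

\paragraph{Large frequencies.}
Let $|t|>N^{3\eta}$. An error $\e_i$ with $i\in\cA$ enters $W$ only through one summand of $L-\delta yV/2$. Up to a constant, that summand is
\[
\delta(\hat\ell_i/\hat\sigma_0)\big\{(1+\alpha_i)\e_i+\alpha_i'\e_i^2\big\},\qquad |\alpha_i|+|\alpha_i'|\le C\delta\log N .
\]
Independence and Lemma \ref{lem:cf} give
\begin{equation}\label{eq:large}
|\E_Xe^{\ii tW}|\le\exp\big(-c|\cA|\min\{\delta^2t^2,1\}\big)\le\exp(-cN^{2\eta}).
\end{equation}

\paragraph{Small frequencies: averaging over the errors.}
Let $|t|\le N^{3\eta}$ and $\zeta=\ii t$. Write $O^*(a)$ for a term bounded by $Ca\{(1+|t|)\log N\}^k$ with an absolute constant $k$. Write $\simeq$ for equality up to $O(N^{-1-2\eta})$. We take $\eta$ so small that the finitely many terms $O^*(\delta^{2+\gamma})$ below are all $\simeq0$.

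For real $a$ and $a'$ we have $|e^{\ii(a+a')}-1-\ii a+a^2/2-\ii a'|\le|a|^3+|aa'|+|a'|^2$. The vectors $\bU$ and $\bU^*$ have bounded fourth moments, so
\[
\E_Xe^{\zeta W}=e^{-\zeta\xi}\,\E_X\Big[e^{\zeta L}\Big\{1-\tfrac12\delta\zeta yV+\delta^2\big(\tfrac18\zeta^2y^2V^2-\zeta y\,q(\bU^*)\big)\Big\}\Big]+O^*(\delta^3).
\]
Let $\delta^{j-2}\kappa_j$ be the $j$th conditional cumulant of $L$. Let $\beta_1=\E_X[LV]$ and $\delta\beta_2=\E_X[L^2V]$. For a quadratic form $A$ with bounded coefficients, put $[A]=\E_XA(\bU)+\zeta^2A(\E_X[L\bU])$. Lemma \ref{lem:taylor}, applied to $(\bU,\bU^*)$ in the direction of $L$, yields
\begin{align*}
\E_Xe^{\zeta L}&=e^{\zeta^2/2}\big\{1+\delta\kappa_3\zeta^3/6+\delta^2(\kappa_4\zeta^4/24+\kappa_3^2\zeta^6/72)\big\}+O^*(\delta^{2+\gamma}),\\
\E_X[Ve^{\zeta L}]&=e^{\zeta^2/2}\big\{\beta_1\zeta+\delta(\beta_2\zeta^2/2+\beta_1\kappa_3\zeta^4/6)\big\}+O^*(\delta^2),\\
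\E_X[A(\bU)e^{\zeta L}]&=e^{\zeta^2/2}[A]+O^*(\delta).
\end{align*}
The last line also holds with $A(\bU^*)$ on the left, with an extra error $O(N^{-4\eta}(1+t^2)e^{-t^2/2})$, because deleting $\cA$ changes second moments by $O(N^{-4\eta})$. After multiplication by $\delta^2\zeta y$, that error is $\simeq0$. Collecting terms,
\begin{equation}\label{eq:cond}
\E_Xe^{\zeta W}\simeq e^{\zeta^2/2-\zeta\xi}(1+\delta\pi_1+\delta^2\pi_2),
\end{equation}
where
\begin{equation}\label{eq:pi}
\begin{split}
\pi_1&=\frac{\kappa_3\zeta^3}6-\frac{y\beta_1\zeta^2}2,\\
\pi_2&=\frac{\kappa_4\zeta^4}{24}+\frac{\kappa_3^2\zeta^6}{72}-\frac{y\beta_1\kappa_3\zeta^5}{12}-\frac{y\beta_2\zeta^3}4+\frac{y^2\zeta^2+y\zeta}8[V^2]-\frac{y\zeta}2[Q].
\end{split}
\end{equation}

\paragraph{Small frequencies: averaging over the design.}
The moments in \eqref{eq:pi} are smooth coefficients, and so are $\hat\tau$, $1/\hat\sigma_0$ and $\delta\hat B$. In particular,
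\[
\hat B=\Psi+B_1(\bZ)+\delta B_2(\bZ)+\delta^2B_3(\bZ)+O^*(\delta^3),
\]
where $B_j$ is homogeneous of degree $j$ with bounded coefficients. Treat $\Psi$ as a separate variable. Taylor's formula in $\delta\bZ$ gives $\xi=\xi_0+\delta\xi_1+\delta^2\xi_2+O^*(\delta^3)$. Here $\xi_j$ is real and homogeneous of degree $j+1$ in $(z,\Psi,\bZ)$, and $\xi_0=(z\tau-\Psi-B_1(\bZ))/\sigma_0$. Likewise $\pi_1=\pi_{10}+\delta\pi_{11}+O^*(\delta^2)$ and $\pi_2=\pi_{20}+O^*(\delta)$, where $\pi_{j0}$ is the population version of $\pi_j$ and $\pi_{11}$ is linear in $\bZ$. Hence
\begin{equation}\label{eq:P}
\begin{gathered}
\E_Xe^{\zeta W}\simeq e^{\zeta^2/2-\zeta\xi_0}(1+\delta P_1+\delta^2P_2),\\
P_1=\pi_{10}-\zeta\xi_1,\qquad
P_2=\pi_{20}+\pi_{11}-\zeta\xi_1\pi_{10}-\zeta\xi_2+\tfrac12\zeta^2\xi_1^2 .
\end{gathered}
\end{equation}
As polynomials in $(\zeta,z,\Psi,\bZ)$, $P_1$ is odd and $P_2$ is even, and both vanish at $\zeta=0$.

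Now take expectations given $\cG$. On the right of \eqref{eq:P} we may drop the conditioning by Cauchy--Schwarz, since $\bZ$ has bounded moments and $\P[\cG^c]=O(N^{-k})$ for every $k$. What remains is the expectation of a polynomial in $\bZ$ times $e^{\zeta B_1(\bZ)/\sigma_0}$. Apply Lemma \ref{lem:taylor} to $\bZ$ and discard powers of $\delta$ above the second. Since $1+\V[B_1]/\sigma_0^2=\sigma^2/\sigma_0^2$, we obtain
\begin{equation}\label{eq:cf}
\E[e^{\zeta W}\mid\cG]\simeq\tilde G(t):=\exp\Big(\frac{\sigma^2\zeta^2}{2\sigma_0^2}-\zeta\,\frac{z\tau-\Psi}{\sigma_0}\Big)(1+\delta\Pi_1+\delta^2\Pi_2).
\end{equation}
This defines nonrandom polynomials $\Pi_j(\zeta,z,\Psi)$ with bounded coefficients, which vanish at $\zeta=0$. The function $H$ of Lemma \ref{lem:taylor} is unchanged when $\delta$ and its argument both change sign. So $\Pi_1$ is odd and $\Pi_2$ is even. Finally, \eqref{eq:cf} also holds for $|t|>N^{3\eta}$, where both sides are $\simeq0$ by \eqref{eq:large} and Gaussian decay.

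\subsection{Step (III): Inversion}

Let $\He_k$ be the Hermite polynomials, so that $(-d/dx)^k\Phi=-\He_{k-1}\phi$. Obtain $p_j(x,z,\Psi)$ from $\Pi_j$ by replacing each $\zeta^k$ with $-(\sigma_0/\sigma)^k\He_{k-1}(x)$. Then $p_1$ is even and $p_2$ is odd. The function $\tilde G$ is the transform of
\[
G(w)=\Phi(x)+\phi(x)\{\delta p_1(x,z,\Psi)+\delta^2p_2(x,z,\Psi)\},\qquad x=\frac{\sigma_0w+z\tau-\Psi}{\sigma}.
\]
We have $|G'|\le C$. Both $\E[|W|\mid\cG]$ and $\int|wG'(w)|dw$ are $O(\log N)$, so the two sides of \eqref{eq:cf} also differ by at most $C|t|\log N$. Use this bound for $|t|\le N^{-2}$ and \eqref{eq:cf} elsewhere. Esseen's inequality with $t_0=N^2$ gives
\[
\sup_w|\P[W\le w\mid\cG]-G(w)|\le CN^{-1-2\eta}\log N .
\]
Put $\bar z=(z\tau-\Psi)/\sigma=z(1+\lambda)^{-1/2}-\Psi/\sigma$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:master}
\P[T<z]=\Phi(\bar z)+\phi(\bar z)\{\delta p_1(\bar z,z,\Psi)+\delta^2p_2(\bar z,z,\Psi)\}+O(N^{-1-\eta}).
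\end{equation}
For $|z|\ge\log N$, the main term is within $O(N^{-2})$ of $\mathbf 1\{z>0\}$. Monotonicity of $\P[T<z]$ therefore extends \eqref{eq:master} to all $z$.

It remains to expand the main term in $(\lambda,\Psi)$, holding $\sigma$ and the coefficients of $p_1,p_2$ fixed. For $|\lambda|,|\Psi|\le1/2$, its derivatives are bounded uniformly in $z$ because of the Gaussian factor. Taylor's formula gives $\Phi+E_{T,F}$, with
\begin{equation}\label{eq:omega}
\begin{gathered}
\omega_1=\phi(z)p_1(z,z,0),\qquad \omega_2=-\frac{\phi(z)}{\sigma},\qquad \omega_3=-\frac{z\phi(z)}2,\qquad \omega_4=\phi(z)p_2(z,z,0),\\
\omega_5=-\frac{z\phi(z)}{2\sigma^2},\qquad
\omega_6=\frac{d}{d\psi}\Big[\phi(z-\psi/\sigma)\,p_1(z-\psi/\sigma,z,\psi)\Big]_{\psi=0}.
\end{gathered}
\end{equation}
These functions have the stated form and parities. The Taylor remainder is at most
\[
C\big(\lambda^2+|\lambda\Psi|+|\Psi|^3+\delta|\lambda|+\delta\Psi^2+\delta^2|\Psi|\big)\le C(\delta+|\Psi|+|\lambda|)\,r_{T,F}.
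\]
Since $N^{-1-\eta}\le N^{-\eta}r_{T,F}$, part (a) follows.\qed

\section{Lemmas}\label{sec:lemmas}

Both lemmas are versions of classical facts; compare \cite[Section 9]{BR} for the first and \cite{Stat} for the second.

\begin{lemma}\label{lem:taylor}
Let $\bU=\sum\bU_i$ be regular of order $k\ge4+\gamma$. For $j=2,3,4$, let $j!\,\delta^{j-2}\chi_j(\bt)$ be the $j$th cumulant of $\bt'\bU$, and put
\[
H=e^{\chi_2}\{1+\delta\chi_3+\delta^2(\chi_4+\chi_3^2/2)\}.
\]
For every monomial $P$ of degree at most $k$ and every real $\bt$ with $|\bt|\le N^{1/6}$,
\[
\E[P(\bU)e^{\ii\bt'\bU}]=(P(\partial)H)(\ii\bt)+O\big(\delta^{2+\gamma}(1+|\bt|)^{k'}\big),
\]
where $k'$ depends only on the degree of $P$. In particular, $\E P(\bU)=O(1)$.
\end{lemma}

\begin{proof}
By regularity, the polynomials $\chi_j$ have bounded coefficients. Let $\varphi_i(\bt)=\E e^{\ii\bt'\bU_i}$. Since $\E|\bU_i|^2\le(\sum_j\E|\bU_j|^4)^{1/2}\le C\delta$, we have $|\varphi_i-1|\le1/2$ for $|\bt|\le N^{1/6}$.

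A derivative of $\log\varphi_i$ of order $j\le k$ is a linear combination of products of ratios $\partial^\alpha\varphi_i/\varphi_i$ whose orders add up to $j$. By Lyapunov's inequality it is at most $C\E|\bU_i|^j$. In the same way, the bound $|e^{\ii a}-e^{\ii a'}|\le2|a-a'|^\gamma$ shows that the fourth derivatives are $\gamma$-H\"older with constant $C\E|\bU_i|^{4+\gamma}$. Summing over $i$ and applying Taylor's formula at zero,
\[
\E e^{\ii\bt'\bU}=e^{\chi_2(\ii\bt)+\Theta(\bt)},\qquad
\Theta(\bt)=\delta\chi_3(\ii\bt)+\delta^2\chi_4(\ii\bt)+\Theta_1(\bt),
\]
where $\Theta_1$ and its derivatives of order at most $k$ are $O(\delta^{2+\gamma}(1+|\bt|)^5)$.

The function $\Theta$ is bounded, because $\delta|\bt|^3\le1$. Moreover, $\Theta$ and its derivatives are $O(\delta(1+|\bt|)^5)$. Now $e^\Theta-1-\Theta-\Theta^2/2$ is $\Theta^3$ times an entire function of $\Theta$, and $0<e^{\chi_2(\ii\bt)}\le1$. Hence $\E e^{\ii\bt'\bU}-H(\ii\bt)$ and its derivatives are bounded by $\delta^{2+\gamma}$ times a polynomial in $|\bt|$. Apply $P(-\ii\,\partial/\partial\bt)$ to finish.
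\end{proof}

\begin{lemma}\label{lem:cf}
Let $\e$ have a density bounded by $C$, and let $\E\e^2\le C$. There is $c_1>0$, depending only on $C$, with the following property. If $\psi(x)=(1+\alpha)x+\alpha'x^2$ with $|\alpha|,|\alpha'|\le c_1$, then
\[
|\E e^{\ii t\psi(\e)}|\le\exp(-c_1\min\{t^2,1\})\qquad\text{for all }t\in\R .
\]
\end{lemma}

\begin{proof}
Let $A=\sqrt{2C}$, so that $\P[|\e|\le A]\ge1/2$. For small $c_1$ we have $1/2\le\psi'\le2$ on $[-A,A]$. Fix $t\neq0$, let $t_1=\min\{|t|,1\}$, and let $\theta$ be an argument of $\E e^{\ii t\psi(\e)}$.

For $a\in(0,1)$, consider the points $x\in[-A,A]$ at which $t\psi(x)$ is within $at_1$ of $\theta+2\pi\mathbb Z$. They lie in at most $A|t|+2$ intervals, each of length at most $4at_1/|t|$. The total length is at most $4a(A+2)$. Choose $a$, depending only on $C$, so that this set has probability at most $1/4$. Then
\[
1-|\E e^{\ii t\psi(\e)}|=\E[1-\cos(t\psi(\e)-\theta)]\ge\tfrac14\{1-\cos(at_1)\}\ge c_1t_1^2.\qedhere
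\]
\end{proof}

\section{Computing the Terms: Proof of Theorem \ref{thm:main}(b)}

Here $d=\ell$. The residual regression reproduces the Taylor polynomial, so $m=R-\ba'\av{\bg R}$, and likewise for $\hat m$. Thus $\mu$ enters the smooth coefficients only through $R$. Write $R=\Delta R_*$ with $|R_*|\le1$ on the support of $\cK$, and build $\bD$ from $R_*$.

Both $m$ and $B_1$ are then proportional to $\Delta$, so \eqref{eq:lambda} gives $\lambda=O(\Delta^2)$. For $T_p$, differentiating $\hat\bG^{-1}\av{\bk R}_n$ gives $B_1=\sqrt N\av{\ell m}_n$, with $\av{\ell m}=0$. So $\V[B_1]=\av{\ell^2m^2}$ and $\lambda=0$.

Now regard $\Delta$ as a parameter, keeping $\Psi$ as a separate variable. Then $\sigma$ and the coefficients of $\Pi_1,\Pi_2$ have bounded derivatives in $\Delta$. It is therefore enough to evaluate \eqref{eq:omega} at $\Delta=0$. There $B_1=B_2=B_3=0$, $\sigma=\sigma_0$, $y=z$ and $\xi=z-\Psi/\hat\sigma_0$. In \eqref{eq:P}, $\xi_1$ and $\pi_{11}$ are linear in $\bZ$ and have mean zero, while $\xi_1=\xi_2=0$ at $\Psi=0$. Hence $\Pi_1=\pi_{10}$, and $\Pi_2=\pi_{20}$ at $\Psi=0$.

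The population values in \eqref{eq:pi} are
\begin{gather*}
\kappa_3=\beta_1=M_3,\qquad \kappa_4=M_4-3\av{l^4v^2},\qquad \beta_2=M_4-\av{l^4v^2},\\
[V^2]=\beta_2+M_3^2\zeta^2,\qquad [Q]=Q_0+Q_2\zeta^2 .
\end{gather*}
Therefore $p_1(x,z,\Psi)=M_3\{xz/2-(x^2-1)/6\}$, which gives $\omega_1^\circ$ and $\omega_6^\circ$. With $\He_k=\He_k(z)$,
\[
-p_2(z,z,0)=\Big(\frac{\kappa_4}{24}-\frac{\beta_2}8\Big)\He_3
+M_3^2\Big(\frac{\He_5}{72}-\frac{z\He_4}{12}+\frac{z^2\He_3+z\He_2}8\Big)-\frac z2(Q_0+Q_2\He_2).
\]
The first parenthesis equals $-M_4/12$ and the second equals $z(z^4+2z^2-3)/18$. This gives $\omega_4^\circ$.

Finally, if $\Delta=o(\delta)$, then $\lambda=o(N^{-1})$, and replacing each $\omega_k$ by $\omega_k^\circ$ changes $E_{T,F}$ by $O((\delta+|\Psi|)\Delta)=o(r_{T,F})$.\qed

\section{Bias and Misfit: Proof of Proposition \ref{prop:full}}

This section is not used in the proof of Theorem \ref{thm:main}. Let $a=\min\{\bar p+1,S+s\}$. By \eqref{eq:R}, $\Delta\le Ch^a$. It suffices to show that $\sup_F|\av{\ell R}|\ge ch^a$ along any subsequence on which $\rho\to\rho_0\in(0,\infty)$. We use perturbations of $F_0$, which stay in $\F$ when the constants $\epsilon$ and $t$ below are small.

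\paragraph{Case 1: $S\le\bar p$.}
Add $\epsilon h^a\psi(u)$ to $\mu$, where $\psi$ is smooth with compact support and $\psi^{(\nu)}(0)=1$. By \eqref{eq:reproduce}, this changes $\av{\ell R}$ by $\epsilon h^a\{\av{\ell\psi(u)}-1\}$. If $\int|\psi|$ is small, the change has modulus at least $\epsilon h^a/2$.

\paragraph{Case 2: $S>\bar p$.}
Adding $\epsilon(x-\x)^a$ to $\mu$ changes $\av{\ell R}$ by $\epsilon h^a\av{\ell u^a}$. So we need a design for which $\av{\ell u^a}$ has a nonzero limit. Reweight $F_0$ by $1+t\psi(u)$ and renormalize, where $\psi\ge0$ is continuous with compact support. Then $\av{\ell u^a}$ converges to its value $J(t)$ under $\rho=\rho_0$ and the design measure $(1+t\psi(u))du$, restricted to a half-line in the boundary case. The function $J$ is rational in $t$, and $J(\infty)$ is the value under $\psi(u)du$.

Pick distinct points $u_0,\dots,u_{\bar p}$ on one side of zero, inside the support and both windows, that are Lebesgue points of $K(\cdot)$ and $K(\rho_0\,\cdot)$. Let $\psi$ consist of unit-mass bumps at these points. As the bumps narrow, $J(\infty)$ tends to the value for a design carried by the points. On that design $u^a$ agrees with $u^a-\prod_j(u-u_j)$, a polynomial of degree $\bar p$. By \eqref{eq:reproduce}, the limit is minus the $\nu$th derivative of $\prod_j(u-u_j)$ at zero. This is nonzero because the $u_j$ have one sign. So $J$ is not identically zero for narrow bumps, and $J(t)\ne0$ for some arbitrarily small $t>0$.\qed

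%=====================================================================
\end{document}
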